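# Ensembles of approximate reducts: a square-root threshold for integer voting weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of choosing a voting team from a pool of $N$ classifying agents based on approximate reducts is considered. There are two decision classes, and some team is promised to classify the whole testing table properly by simple majority. Agents may receive integer weights from $0$ to $W$; the case $W=1$ is plain selection. A polynomial-time algorithm is given that attains accuracy $\frac12+\frac1{36}\min(1,W/\sqrt N)$ on the testing table. It is proved that, unless NP = RP, no polynomial-time algorithm can always exceed $\frac12+WN^{-1/2+\delta}$ for a fixed $\delta>0$, whichever monotone voting method it uses. Thus, in the worst case, selection is barely better than guessing, and the range of weights needed to do noticeably better is $N^{1/2\pm o(1)}$. The lower bound extends to negative weights when $W\le N^{1/4-\delta}$.

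**Keywords:** Rough sets, approximate reduct, voting, ensemble pruning, hardness of approximation.

## 1. Introduction

A subset of attributes of a decision table generates a set of rules [13], and hence a classifying agent. Wróblewski [20] proposed to produce many agents from approximate reducts and to let a genetic algorithm choose a team that votes well on a testing table. Similar pruning is used for other ensembles [11], [21]. He proved that finding an optimal team is NP-hard. In his reduction, however, the whole pool already has the best accuracy, and the difficulty lies only in making the team small. This leaves open how accurate an efficiently found team can be. It also leaves open how much is gained by optimizing voting parameters, the direction with which [20] closes.

The hardness results of [14], [17], [19] concern an exact fit or a minimal ensemble. For noisy data, Feldman et al. [7] and Ghoshal and Saket [9] proved that it is hard to exceed accuracy $\frac12+\varepsilon$, even with real weights. Their theorems cannot extend to tables on which some team is perfect, because linear programming then finds perfect real weights. For plain selection, the closest results I know are two. Cheraghchi et al. [5] show that the order $k^{-1/2}$ governs the approximation of $k$-ary majority constraints, with hardness under the Unique Games Conjecture. Charikar et al. [4] show that discrepancy $0$ is hard to distinguish from discrepancy of order $\sqrt N$. Neither allows the algorithm larger weights than the promised solution has. Dinur's theorem on short lattice vectors [6] does allow this, by a factor $N^{c/\log\log N}$, but it concerns exact linear equations.

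This paper answers both questions for two classes, nonnegative integer weights and monotone voting, when a perfect team exists. The main result is Theorem 3.1: unless NP = RP, weights up to $W$ cannot secure an advantage over guessing larger than $WN^{-1/2+\delta}$. Theorem 4.1 shows that an advantage of order $\min(1,W/\sqrt N)$ can always be secured. So the exponent $\frac12$ is exact, for plain selection and for the whole range of $W$.

Several ideas in the proof come from elsewhere. An assignment is encoded by the graph of a polynomial, with constraints on power sums. I recall this device from OpenAI's proof of polynomial-factor hardness for the closest vector problem [12], which I cite from memory. The exact exponent requires it to be sound up to almost full density. Lemma 3.1 proves this using Sudan's interpolation step [18], and I claim no priority for that lemma. Lemmas 3.2 and 3.3 follow the methods of [1], [3], [15]. All three are proved here in the form needed, and the PCP theorem is not used.

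## 2. Approximate reducts and weighted teams

Let $\mathbb A=(U,A\cup\{d\})$ be a training table with decision values $-1$ and $+1$, and let $\alpha\in[0,1]$. For $R\subseteq A$, each indiscernibility class of $R$ gives a rule pointing to its most frequent decision. The rule is kept if the relative frequency of that decision is at least $\alpha$. The *agent* based on $R$ votes according to the rule that matches an object, and abstains if there is none.

**Definition 2.1** ([20]). Let $n(r)$ be the number of training objects classified properly by a kept rule $r$. Let $P_c$ and $N_c$ count the training objects of class $c$ classified properly and improperly. The **predictive quality** of $R$ is

$$Q(R)=\sqrt{\prod_{c=\pm1}\frac{P_c}{P_c+N_c}}\;\Bigl(1-\prod_r\Bigl(1-\frac{n(r)-1}{|U|-1}\Bigr)\Bigr),$$

where we read $0/0$ as $0$. The set $R$ is an **approximate reduct** if all its proper subsets have smaller quality and none of its supersets has larger quality.

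As in the algorithm of [20], teams are evaluated on a separate testing table $U_1$. A pool of $N$ agents assigns to $u\in U_1$ a vector of votes $v(u)\in\{-1,0,1\}^N$, where $0$ means abstention.

**Definition 2.2.** A **weighted team** is a vector $w\in\mathbb Z^N$, and a **team** is a vector $w\in\{0,1\}^N$. For an object $u$, let $n_+$ be the sum of $|w_i|$ over the agents with $w_iv_i(u)>0$, and let $n_-$ be the same sum over those with $w_iv_i(u)<0$. The **score** is $n_+-n_-=\langle w,v(u)\rangle$.

A **monotone voting method** is a function $\Phi(n_+,n_-)\in\{-1,0,1\}$ that is nondecreasing in $n_+$ and nonincreasing in $n_-$. The **accuracy** $\mathrm{acc}(w,\Phi)$ is the fraction of $u\in U_1$ with $\Phi=d(u)$. A team is **perfect** if $d(u)\langle w,v(u)\rangle\ge1$ for all $u\in U_1$.

Monotone methods include simple and qualified majorities, rules requiring a minimal lead, and vetoes. The next fact lets us work with votes directly.

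**Lemma 2.1.** *Given a list of vote vectors in $\{-1,0,1\}^N$ with decisions, one can construct in polynomial time a training and a testing table with the following properties. For every $\alpha$ the training table has exactly $N$ approximate reducts, and their agents cast the given votes on the testing table.*

**Proof:**
Take attributes $a_1,\dots,a_N$. For each $i$ and each $c=\pm1$, create two training objects with $a_i=d=c$. Fill all remaining entries with pairwise different values outside $\{-1,0,1\}$.

The empty set either has no rule or assigns one class to all objects, so $Q(\emptyset)=0$. Any two attributes discern all objects, so for $|R|\ge2$ every $n(r)$ equals $1$ and $Q(R)=0$. The rules of $\{a_i\}$ are deterministic and two of them have $n(r)=2$, so $Q(\{a_i\})>0$. Hence the approximate reducts are the singletons.

Use the vote vectors as the attribute values of the testing objects. The agent of $\{a_i\}$ votes $c$ when $a_i=c$ and abstains when $a_i=0$. □

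## 3. Nearly optimal set of classifying agents

**Theorem 3.1.** *Fix $0<\delta<\frac14$ and $\alpha\in[0,1]$. A randomized polynomial-time algorithm transforms a 3-CNF formula $\varphi$ into a training and a testing table, with $N$ approximate reducts, such that:*

*a) If $\varphi$ is satisfiable, a perfect team exists.*

*b) If $\varphi$ is unsatisfiable, then with probability at least $0.99$ the inequality*

$$\mathrm{acc}(w,\Phi)\le\tfrac12+WN^{-1/2+\delta}\tag{1}$$

*holds simultaneously for all monotone $\Phi$, all integers $W\ge1$ and all $w\in\{0,\dots,W\}^N$. For $W\le N^{1/4-\delta}$ it also holds for all $w\in\{-W,\dots,W\}^N$.*

**Corollary 3.1.** *Unless NP = RP, no randomized polynomial-time algorithm can find, whenever a perfect team exists, weights in one of these ranges and a monotone method that violate (1).*

Such an algorithm, followed by a check of its output, would put 3-SAT in BPP, and this implies NP = RP.

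The proof of Theorem 3.1 first builds a linear system over a finite field whose relevant solutions are all dense when $\varphi$ is unsatisfiable. The system is then made robust against a few violated equations, and rewritten over the integers. Finally, random sums of its equations become votes. These votes cancel exactly for a team that solves the system, and they conceal the decision from all other teams.

Let $\varphi$ have variables $1,\dots,n$ and $m$ clauses, each on three distinct variables. Let $p\ge8n$ be a prime, $F=\mathbb F_p$ and $D=\lfloor p/8n\rfloor$. An *index* $s$ is either the symbol $*$ or a pair $(C,\beta)$, where $\beta$ is one of the seven assignments satisfying a clause $C$. The unknowns are $z_0$ and the *entries* $z_s(x,y)$ for $x,y\in F$.

For $0\le j\le4D$, let $M_{s,j}\in F[X]$ be the polynomial of degree less than $p$ with

$$M_{s,j}(x)=\sum_{y\in F}z_s(x,y)\,y^j\qquad(x\in F,\ 0^0=1).$$

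Let $L_s$ be the $F[X]$-linear map that sends $Z^j$ to $M_{s,j}$ for $0\le j\le 4D$. The system $\mathcal L$ consists of the following homogeneous linear conditions, for all such $j$:

- (L1) $\deg M_{s,j}\le nj$ for all $s$, and $M_{*,0}=z_0$.
- (L2) $z_*=\sum_\beta z_{(C,\beta)}$ for every clause $C$.
- (L3) $(X-i)^j$ divides $L_s((Z-\beta_i)^j)$ whenever $s=(C,\beta)$ and $i$ is a variable of $C$.

**Lemma 3.1.** *If $\varphi$ is satisfiable, then $\mathcal L$ has a 0/1 solution with $z_0=1$ and at most one nonzero entry in each row $z_s(x,\cdot)$. If $\varphi$ is unsatisfiable, then every solution with $z_0\ne0$ has more than $p^2/(2^9n^3)$ nonzero entries.*

**Proof:**
Let $\sigma$ be a satisfying assignment, and let $f\in F[X]$ have degree less than $n$ and $f(i)=\sigma_i$. Take $z_*$ to be the indicator of $y=f(x)$. Put $z_{(C,\beta)}=z_*$ if $\beta$ agrees with $\sigma$, and $z_{(C,\beta)}=0$ otherwise. Each $M_{s,j}$ is $f^j$ or $0$, so all conditions hold.

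Now let $\varphi$ be unsatisfiable. Suppose that a solution has $z_0\ne0$ and at most $p^2/(2^9n^3)\le D^2/2n$ nonzero entries. Give $X$ weight $1$, and give $Y$ and $Z$ weight $n$.

There are more than $D^2/2n$ monomials in $X,Y$ of weighted degree at most $D$. So some nonzero $G(X,Y)$ of weighted degree at most $D$ vanishes at every $(x,y)$ where some $z_s(x,y)\ne0$. Remove its repeated factors and put $r=\deg_YG\le D$. Since $M_{*,0}=z_0\neq0$, every row of $z_*$ has a nonzero entry, and as $D<p$ this forces $r\ge1$. Since $r<p$, the polynomial $G$ has $r$ distinct roots in an algebraic closure of $F(X)$.

Put $\kappa=2D+1$. By (L1), $L_s$ does not increase weighted degree. For $j<\kappa$, the polynomial $L_s(G(X,Z)Z^j)$ therefore has degree at most $D+2Dn<p$. Its value at $x\in F$ is $\sum_yz_s(x,y)G(x,y)y^j=0$. Hence

$$L_s(G(X,Z)Z^j)=0\qquad(j<\kappa).\tag{2}$$

Extend $L_s$ linearly to coefficients involving $Y$, and for $b\in\{0,1\}$ define

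$$\Theta=\frac{G(X,Y)-G(X,Z)}{Y-Z},\qquad c_s(Y)=L_s(\Theta),\qquad E_{s,b}(Y)=L_s\bigl((Z-b)^\kappa\,\Theta\bigr).$$

Both $c_s$ and $E_{s,b}$ lie in $F[X,Y]$ and have degree less than $r$ in $Y$. Their weighted degrees are at most $D$ and $D+n\kappa$, respectively. The product $(Z-b)^\kappa\Theta$ is an $F[X,Y]$-combination of powers $(Z-b)^j$ with $\kappa\le j\le4D$. So by (L3), $(X-i)^\kappa$ divides $E_{s,\beta_i}$ when $s=(C,\beta)$ and $i$ is a variable of $C$.

If $\rho$ is a root of $G$, then substituting $Y=\rho$ turns $\Theta$ into $G(X,Z)/(Z-\rho)$. Thus $\bigl((Z-b)^\kappa-(\rho-b)^\kappa\bigr)\Theta$ becomes $G(X,Z)$ times a polynomial in $Z$ of degree less than $\kappa$. By (2),

$$(\rho-b)^\kappa c_s(\rho)=E_{s,b}(\rho).\tag{3}$$

The coefficient of $Y^{r-1}$ in $c_*$ is $z_0$ times the leading coefficient of $G$. So $c_*\ne0$, and we can fix a root $\rho$ with $c_*(\rho)\ne0$. By (L2), every clause $C$ has an assignment $\beta$ with $c_{(C,\beta)}(\rho)\ne0$. These assignments cannot all be consistent. We obtain a variable $i$ and indices $s_0,s_1$ such that $s_b$ gives $i$ the value $b$ and $\gamma_b:=c_{s_b}(\rho)\ne0$.

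Consider any place of the function field $F(X,\rho)$, with its non-archimedean absolute value.

*Suppose $|X|\le1$.* If $|\rho|\le1$, then $|\gamma_0|,|\gamma_1|\le1$. If $|\rho|>1$, then (3) gives $|\gamma_b|\le|\rho|^{r-1-\kappa}\le1$ for both $b$. Moreover, for at least one $b$ we have $|\rho-b|\ge1$, and then $|\rho-b|=\max(1,|\rho|)$. For this $b$, equation (3) and the divisibility above give

$$|\gamma_b|\le|X-i|^\kappa\max(1,|\rho|)^{r-1-\kappa}\le|X-i|^\kappa.$$

Hence $|\gamma_0\gamma_1|\le|X-i|^\kappa$.

*Suppose $|X|>1$*, and put $\lambda=|\rho|/|X|^n$. If $\lambda\le1$, the weighted degree of $c_{s_b}$ gives $|\gamma_b|\le|X|^D$. If $\lambda>1$, then (3) gives $|\gamma_b|\le|X|^D\lambda^{r-1-\kappa}\le|X|^D$. Hence $|\gamma_0\gamma_1|\le|X|^{2D}<|X-i|^\kappa$.

So the nonzero function $\gamma_0\gamma_1/(X-i)^\kappa$ has no poles and has a zero, which is impossible. □

The system $\mathcal L$ has a short description. For $0\le j\le p-2$, the sum $\sum_yg(y)y^j$ is minus the coefficient of $Y^{p-1-j}$ in the polynomial interpolating $g$. Therefore (L1) and (L3) say that certain coefficients of the bivariate polynomials interpolating $z_s(x,y)$ and $z_s(x+i,y+\beta_i)$ equal $0$ or $-z_0$.

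Interpolation at $p$ fixed nodes is computed by a linear straight-line program of length $p(\log p)^{O(1)}$, constructible in polynomial time [8, Chapter 10]. We introduce an unknown for each intermediate result. In this way we may assume that **$\mathcal L$ consists of $mp^2(\log p)^{O(1)}$ homogeneous equations with at most three unknowns each.**

Next let $I\subseteq F$ have $\ell$ elements, and let $t,k$ be positive integers with $\ell\ge4tk$. Call a function on $I^r$ *regular* if it is a polynomial of degree less than $k$ in each variable. All lines below are parallel to an axis. A line is *bad* for $f$ if the restriction of $f$ to it is not regular. Let $\varepsilon(f)$ be the sum, over the $r$ directions, of the fraction of bad lines.

**Lemma 3.2.** *If $r\le t$ and $f:I^r\to F$ has $\varepsilon(f)\le2^{-r}/\ell$, then $f$ differs from some regular function on at most a fraction $\varepsilon(f)$ of the points.*

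**Proof:**
Write $\varepsilon=\varepsilon(f)$. For $r=1$ the assumption forces $\varepsilon=0$. Let $r>1$. At least half of the slices $f(\cdot,b)$ have $\varepsilon(f(\cdot,b))\le2\varepsilon$. Choose $k$ of them, replace each by the regular function given by induction, and interpolate in the last variable. This gives a regular function $g$.

It agrees with $f$ on every line of the last direction that is not bad and avoids the altered points. So the set $\{f\ne g\}$ has density $\eta\le(1+2k)\varepsilon\le\frac12$.

Let $\eta_\Lambda$ be the density of this set on a line $\Lambda$. If $\Lambda$ is not bad, then $\eta_\Lambda=0$ or $\eta_\Lambda\ge1-k/\ell$. The Efron–Stein inequality for the indicator of the set gives

$$\frac\eta2\le\eta(1-\eta)\le\sum_{\text{directions}}\mathbb E_\Lambda\,\eta_\Lambda(1-\eta_\Lambda)\le\frac{rk}\ell\,\eta+\frac\varepsilon4\le\frac\eta4+\frac\varepsilon4 .$$

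Hence $\eta\le\varepsilon$. □

**Lemma 3.3.** *Fix $t\ge2$, and let $h\ge3$ and $\ell=12t^2h\le p$. Take a homogeneous linear system over $F$ with at most three unknowns per equation, and a list of its unknowns, with repetitions allowed. Suppose that the equations and list items number at most $h^{t-1}$ in total.*

*One can construct in polynomial time $O_t(\ell^t)$ homogeneous linear equations, called checks, in $O_t(\ell^t)$ new unknowns. Each check involves $O_t(\ell)$ unknowns, each unknown occurs in $O_t(\ell)$ checks, and each list item is represented by its own unknown. Moreover:*

*a) Every solution of the system gives a solution of the checks with the same values on the list.*

*b) If an assignment violates $V\le2^{-t-3}\ell^{t-2}$ checks, then some solution of the system agrees with it on all but at most $\ell V$ list items.*

**Proof:**
Put $k=3th$, so that $\ell=4tk$. Choose $H\subset I\subseteq F$ with $|H|=h$ and $|I|=\ell$. Give each equation and each list item its own line of $H^t$ in the first direction, and place on that line a copy of each unknown concerned.

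Let $\Pi$ be a permutation of $H^t$ that permutes the copies of each unknown cyclically. Let $B$ be the linear map that evaluates each equation on its line, writes the result at the first point of the line, and writes zeros elsewhere. A function $z:H^t\to F$ represents a solution exactly when $Bz=0$ and $\Pi z=z$.

Every permutation of $H^t$ is a product of $2t-1$ permutations, each preserving all lines of some one direction. Such a product can be found in polynomial time by bipartite edge colouring [2].

The new unknowns are the values of several *arrays* $I^t\to F$. The first array $g_0$ is meant to be the interpolant of $z$, of degree less than $h$ in each variable. Its values on $H^t$ include the list items. Every further array $g$ is obtained by a *step*

$$g(u)=\sum_{b\in H}P_b(u)\,g'(u^{a\to b})\qquad(u\in I^t).\tag{4}$$

Here $g'$ is an earlier array or a difference of two earlier arrays. The point $u^{a\to b}$ is $u$ with coordinate $a$ replaced by $b$. The $P_b$ are fixed polynomials of degree less than $h$ in each variable.

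By interpolating coefficients, a step can realize on $H^t$ any linear map that acts separately on the lines of direction $a$. Taking $P_b$ to be the Lagrange polynomial of $b$ in coordinate $a$ gives a step that preserves the values on $H^t$. A sequence of $t$ such Lagrange steps, one per direction, turns an array vanishing on $H^t$ into the zero array.

Build two chains from $g_0$. The first applies $B$ and then $t$ Lagrange steps. The second applies $\Pi$ in $2t-1$ steps, and then $t$ Lagrange steps to the difference between the result and $g_0$. The checks are:

- all equations (4);
- the vanishing of the last array of each chain at every point;
- for every array and every line, $\ell-k$ equations expressing regularity on that line.

The bounds on size are immediate. For a solution $z$, all individual degrees stay at most $3t(h-1)<k$, which proves a).

For b), every array has $\varepsilon\le V/\ell^{t-1}\le2^{-t}/\ell$. By Lemma 3.2 it can be made regular by changing at most $\ell V$ values. Make these changes. A given step then fails at no more than $V+\ell V+2\ell^2V<\ell^t/2$ points. The difference of its two sides has total degree less than $2tk=\ell/2$, so by the Schwartz–Zippel lemma it is zero. For the same reason the two last arrays are zero. The restriction $z$ of the corrected $g_0$ to $H^t$ thus satisfies $Bz=0$ and $\Pi z=z$. □

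From now on $t\ge5$ is a constant to be chosen, and $p$ is a prime between $(n+m)^t$ and $2(n+m)^t$. We may assume that $n+m$ is large in terms of $t$. Write $a\lesssim b$ if $a\le p^{C/t}b$, where $C$ is an absolute constant, independent of $t$. In particular $n$, $m$, $\log p$ and all constants depending on $t$ are $\lesssim1$.

**Lemma 3.4.** *One can construct in polynomial time a matrix $\mathbf M$ with entries in $\{-1,0,1\}$ and $N$ columns, where $p^2\le N\lesssim p^2$. Each row and column has at most $\Delta\lesssim1$ nonzero entries. There are $p^2$ distinguished columns, called anchors, and a number $W_0\gtrsim p$, such that:*

*a) If $\varphi$ is satisfiable, some $w\in\{0,1\}^N$ satisfies $\mathbf Mw=0$ and equals $1$ on all anchors.*

*b) Let $\varphi$ be unsatisfiable. Let $w\in\{0,\dots,W\}^N$ with $W\le W_0$, or $w\in\{-W,\dots,W\}^N$ with $W^2\le W_0$. Then the number of anchors $a$ with $w_a\ne0$ is $\lesssim\|\mathbf Mw\|_2^2$.*

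**Proof:**
Apply Lemma 3.3 to $\mathcal L$. The list contains every entry $z_s(x,y)$ once and $z_0$ repeated $p^2$ times. Take the least admissible $h$. Then $\ell\le p$, $\ell\lesssim1$, $\ell^t\lesssim p^2$ and $\ell^{t-2}\gtrsim p^2$.

Represent each list item by one integer variable, read modulo $p$. The variables representing $z_0$ are the anchors. Represent every other unknown of the checks as $\sum_j2^jw_j\bmod p$, using $\lceil\log_2p\rceil$ variables. The rows of $\mathbf M$ are equations of three kinds. The *error* of an equation is the corresponding coordinate of $\mathbf Mw$.

*Checks.* A check is now a congruence $\sum_{i=1}^Kc_iw_i\equiv0\pmod p$ with $0\le c_i<p$ and $K\lesssim1$. With $K$ new variables $e_i$, write it as $\sum c_iw_i-p\sum e_i=0$. Expanding the coefficients in binary turns this into $\sum_{j<J}2^j\Lambda_j=0$, where $J=O(\log p)$ and each form $\Lambda_j$ has coefficients in $\{-1,0,1\}$. Impose the equations

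$$\Lambda_j+r_j=r_{j+1}+r'_{j+1}\quad(0\le j<J),\qquad r_j=r_j'\quad(0<j<J).$$

Here $r_0=r_J=r'_J=0$, and each other carry $r_j$ or $r'_j$ is a difference of two sums of $K$ new variables. Over the integers these equations imply the congruence. Conversely, a 0/1 solution of the congruence extends to a 0/1 solution of the equations, since the quotient by $p$ lies in $[0,K]$ and the carries lie in $[-K,K]$.

*Partial sums.* For each of the $(7m+1)p$ pairs $(s,x)$, let $u\in\mathbb Z^p$ be the vector of variables representing $z_s(x,\cdot)$. Add variables $q_y$ and equations $q_y=q_{y-1}+u_y$, with $q_{-1}=0$. If $w\in\{0,\dots,W\}^N$, then the number of nonzero coordinates of $u$ is at most $\sum u_y$. This is at most $W$ plus the sum of the squared errors of these equations.

*Hadamard transform.* Pad the same $u$ with zeros to a vector $u^{(0)}$ of length $2^b<2p$. Add the equations $u^{(j)}=T_ju^{(j-1)}$ for $1\le j\le b$, where $T_j$ is the $j$-th stage of the fast Walsh–Hadamard transform. Each coordinate of $u^{(j)}$, $j\ge1$, is a difference of two new variables. The matrix $T_j/\sqrt2$ is orthogonal. So, if $\epsilon_j$ is the vector of errors at stage $j$ and $w\in\{-W,\dots,W\}^N$, then

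$$\|u\|_2\le2^{-b/2}\|u^{(b)}\|_2+\sum_j2^{-j/2}\|\epsilon_j\|_2\le2W+\Bigl(\sum_j\|\epsilon_j\|_2^2\Bigr)^{1/2}.$$

Thus $u$ has at most $8W^2+2\sum_j\|\epsilon_j\|_2^2$ nonzero coordinates.

The bounds on $N$ and $\Delta$ follow by counting. In the satisfiable case take the solution from Lemma 3.1. Each $u$ is zero or a standard basis vector, so its partial sums lie in $\{0,1\}$ and its partial transforms have coordinates in $\{-1,0,1\}$. This proves a).

For b), put $V=\|\mathbf Mw\|_2^2$ and

$$W_0=\frac p{2^{14}n^3(7m+1)},\qquad V_0=\min\Bigl\{2^{-t-3}\ell^{t-2},\ \frac{p^2}{2^{11}n^3(\ell+2)}\Bigr\}\gtrsim p^2 .$$

If $V>V_0$, the claim holds because there are only $p^2$ anchors. Otherwise, at most $V$ checks are violated modulo $p$. By Lemma 3.3, some solution $z$ of $\mathcal L$ agrees with $w\bmod p$ on all but $\ell V$ list items. By the two estimates above, the number of nonzero entries of $z$ is at most

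$$8(7m+1)pW_0+2V+\ell V\le\frac{p^2}{2^{10}n^3}.$$

Lemma 3.1 forces $z_0=0$. Since $W<p$, every anchor with nonzero weight disagrees with $z$. There are at most $\ell V$ such anchors. □

**Proof of Theorem 3.1:**
The agents are the columns of $\mathbf M$. Call two rows *neighbours* if their supports intersect. Each row has at most $\Gamma=\Delta^2$ neighbours. A random testing object is drawn as follows.

1. Choose an anchor $a$ uniformly.
2. Mark each row independently with probability $1/(2\Gamma)$. *Keep* a marked row if none of its neighbours is marked and its support does not contain $a$.
3. Choose the decision $d$, and a sign $\xi_e$ for each kept row $\mathbf M_e$, independently and uniformly from $\{-1,1\}$.
4. Let the vector of votes be $v=d\,\mathbf 1_a+\sum_{e\text{ kept}}\xi_e\mathbf M_e$.

The supports are disjoint, so $v\in\{-1,0,1\}^N$. Draw $N^4$ objects independently and apply Lemma 2.1. If $\varphi$ is satisfiable, the team from Lemma 3.4 a) has score exactly $d$ on every object. This proves a).

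Let $\varphi$ be unsatisfiable. Fix a monotone $\Phi$ and a vector $w$ as in Lemma 3.4 b), and put $V=\|\mathbf Mw\|_2^2$. The score is

$$d\,w_a+S,\qquad S=\sum_{e\text{ kept}}\xi_e(\mathbf Mw)_e.$$

Condition on $a$ and on the kept rows. This fixes the set of agents that vote, and hence $n_++n_-$. So $\Phi$ is a nondecreasing function of the score. There is a threshold $\theta$, possibly infinite, such that $\Phi=1$ only for scores at least $\theta$ and $\Phi=-1$ only for smaller scores. The conditional accuracy is at most

$$\tfrac12\Pr(S+w_a\ge\theta)+\tfrac12\Pr(S-w_a<\theta).\tag{5}$$

This equals $\frac12$ if $w_a=0$, and it is always at most $\frac12+\frac12\Pr(|S-\theta|\le W)$. If $V=0$, all anchors have weight zero and the accuracy is at most $\frac12$. So let $V>0$.

We claim that for each fixed $a$, with $\theta$ allowed to depend on the kept rows,

$$\Pr(|S-\theta|\le W)\lesssim W/\sqrt V.\tag{6}$$

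This is trivial if $V\le2\Delta^3W^2$. Assume the opposite. Every error is at most $\Delta W$ in absolute value, so the rows whose support avoids $a$ contribute at least $V/2$ to $V$.

Colour the rows with $\Gamma^2+1$ colours so that rows at distance one or two in the neighbour graph get different colours. Among the rows avoiding $a$, some colour class $\mathcal E$ contributes $\gtrsim V$. Its rows are kept independently, each with probability at least $1/(4\Gamma)$.

The sum of the squared errors of the kept rows of $\mathcal E$ therefore has mean $\mu\gtrsim V$ and variance at most $\Delta^2W^2\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability $\lesssim\min(1,W^2/V)\le W/\sqrt V$.

Otherwise, given the kept rows, $S$ is a sum of independent centred terms bounded by $\Delta W$, with variance $\sigma^2\ge\mu/2$. By the Berry–Esseen theorem, an interval of length $2W$ then has probability $O(\Delta W/\sigma)\lesssim W/\sqrt V$. This proves (6).

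By Lemma 3.4 b), $\Pr(w_a\ne0)\lesssim\min(1,V/p^2)$. Together with (5) and (6), this shows that the accuracy on a random object exceeds $\frac12$ by

$$\lesssim\min\Bigl(1,\frac V{p^2}\Bigr)\frac W{\sqrt V}\le\frac Wp\lesssim\frac W{\sqrt N}.$$

Choose $t$ so large that the excess is at most $\frac12WN^{-1/2+\delta}$ and that $W_0\ge N^{1/2-\delta}$. Lemma 3.4 b) then covers nonnegative weights with $W\le N^{1/2-\delta}$, and signed weights with $W\le N^{1/4-\delta}$. For $W>N^{1/2-\delta}$, inequality (1) is trivial.

It remains to pass to the sample. There are at most $(2N+1)^N$ relevant weight vectors, and for all of them $n_++n_-\le N^2$. A monotone method is described by two thresholds for each value of $n_++n_-$. So only $\exp(O(N^2\log N))$ pairs $(w,\Phi)$ need to be considered.

By Hoeffding's inequality, the sample accuracy of a given pair exceeds its expectation by more than $N^{-1/2}$ with probability at most $\exp(-2N^3)$. A union bound proves b). □

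## 4. Results of rounding

The bound of Theorem 3.1 is matched, up to the factor $N^\delta$, by rounding a linear program in the manner of [16]:

1. Find $x\in[0,1]^N$ with $d(u)\langle x,v(u)\rangle\ge1$ for all $u\in U_1$.
2. Round each $Wx_i$ independently to one of the adjacent integers, preserving its expectation. Call the result $w_i$.
3. Vote by the sign of the score. Give all ties to the class that is more frequent among the tied testing objects.

**Theorem 4.1.** *Suppose that there are two decision classes and that a perfect team exists. For every integer $W\ge1$, a deterministic polynomial-time algorithm finds $w\in\{0,\dots,W\}^N$ and a monotone $\Phi$ with*

$$\mathrm{acc}(w,\Phi)\ge\max\Bigl\{\tfrac12+\tfrac1{36}\min\bigl(1,W/\sqrt N\bigr),\ 1-e^{-2W^2/N}\Bigr\}.$$

*In particular, all testing objects are classified properly if $W>\sqrt{N\ln|U_1|/2}$.*

**Proof:**
A perfect team is a feasible point for step 1. Fix an object $u$, and put $S=d(u)\langle w,v(u)\rangle$ and $\Psi(i)=\Pr(S\le i)$. Step 3 loses at most half of the ties. So it suffices to bound $\frac12(\Psi(-1)+\Psi(0))$, the expected loss when a tie counts as half an error.

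The variable $S$ is an integer plus a sum of at most $N$ independent Bernoulli variables, and $\mathbb ES\ge W$. Hoeffding's inequality gives $\Psi(0)\le e^{-2W^2/N}$, which yields the second bound.

For the first bound put $j=\lfloor\mathbb ES\rfloor\ge W$. Jogdeo and Samuels [10] proved that if a sum of independent Bernoulli variables has an integer mean, then this mean is a median. Lowering the success probabilities until the mean of $S$ equals $j$, we obtain $\Psi(j-1)\le\frac12$.

Let $K=\lceil\sqrt N\rceil+1\le3\sqrt N$. The variance of $S$ is at most $N/4$, so Chebyshev's inequality gives $\Psi(j-1+K)\ge\frac34$. The distribution function of a sum of independent Bernoulli variables is log-concave. Comparing its growth on the two sides of $j-1$ gives

$$\Psi(-1)\le\tfrac12\bigl(\tfrac23\bigr)^{j/K}.$$

Also $\Psi(0)\le\Psi(j-1)\le\frac12$. Since $1-(\frac23)^x\ge\frac13\min(1,x)$ for $x\ge0$, the expected loss is at most

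$$\tfrac14+\tfrac14\bigl(\tfrac23\bigr)^{W/K}\le\tfrac12-\tfrac1{36}\min\bigl(1,W/\sqrt N\bigr).$$

After any set of coordinates has been rounded, the conditional distribution of each $S$ can be computed exactly by dynamic programming. So the coordinates can be rounded one at a time without increasing the expected average loss. This makes the algorithm deterministic. □

Table 1 compares the two theorems.

| Largest weight $W$ | Accuracy attained in polynomial time | Accuracy that cannot always be exceeded, unless NP = RP |
|---|---|---|
| $1$ (plain selection) | $\frac12+\frac1{36}N^{-1/2}$ | $\frac12+N^{-1/2+\delta}$ |
| $N^c$, $0<c<\frac12$ | $\frac12+\Omega(N^{c-1/2})$ | $\frac12+N^{c-1/2+\delta}$ |
| at least $\sqrt{N\ln(1/\varepsilon)/2}$ | $1-\varepsilon$ | – |

Table 1. Two classes, nonnegative integer weights and monotone voting, when a perfect team exists. Here $\delta>0$ is an arbitrary constant.

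## 5. Conclusions

Team selection is hard in a much stronger sense than was shown in [20]. Even when a perfect team exists, no efficient search over subsets, genetic or otherwise, can guarantee accuracy noticeably above $\frac12$ with a monotone voting method, unless NP = RP. Integer voting weights remove the obstacle once they have about $\frac12\log_2N$ bits. No smaller constant than $\frac12$ suffices for nonnegative weights.These are worst-case results about accuracy on a testing table. In the hard instances that table is not drawn from the same distribution as the training table, and the results do not contradict the benchmark performance reported in [20].

With negative weights allowed, the exponent of the threshold is only located between $\frac14$ and $\frac12$. Non-monotone voting methods, more than two decision classes and a deterministic reduction are not treated here.

## References

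[1] Babai L., Fortnow L., Levin L., Szegedy M.: "Checking computations in polylogarithmic time". *Proc. of STOC*, 1991.

[2] Beneš V. E.: *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] Ben-Sasson E., Goldreich O., Harsha P., Sudan M., Vadhan S.: "Robust PCPs of proximity, shorter PCPs, and applications to coding". *SIAM Journal on Computing* **36**, 2006, 889–974.

[4] Charikar M., Newman A., Nikolov A.: "Tight hardness results for minimizing discrepancy". *Proc. of SODA*, 2011.

[5] Cheraghchi M., Håstad J., Isaksson M., Svensson O.: "Approximating linear threshold predicates". *ACM Transactions on Computation Theory* **4**, 2012.

[6] Dinur I.: "Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard". *Theoretical Computer Science* **285**, 2002, 55–71.

[7] Feldman V., Guruswami V., Raghavendra P., Wu Y.: "Agnostic learning of monomials by halfspaces is hard". *SIAM Journal on Computing* **41**, 2012. arXiv:1012.0729.

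[8] von zur Gathen J., Gerhard J.: *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[9] Ghoshal S., Saket R.: "Hardness of learning DNFs using halfspaces". arXiv:1911.06358, 2019.

[10] Jogdeo K., Samuels S. M.: "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation". *Annals of Mathematical Statistics* **39**, 1968, 1191–1195.

[11] Margineantu D., Dietterich T.: "Pruning adaptive boosting". *Proc. of ICML*, 1997.

[12] OpenAI: preprint on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory; no result of it is used.

[13] Pawlak Z.: *Rough Sets: Theoretical Aspects of Reasoning about Data*. Kluwer, 1991.

[14] Pitt L., Valiant L.: "Computational limitations on learning from examples". *Journal of the ACM* **35**, 1988, 965–984.

[15] Polishchuk A., Spielman D.: "Nearly-linear size holographic proofs". *Proc. of STOC*, 1994.

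[16] Raghavan P., Thompson C.: "Randomized rounding: a technique for provably good algorithms and algorithmic proofs". *Combinatorica* **7**, 1987, 365–374.

[17] Ślęzak D., Stawicki S.: "The problem of finding the simplest classifier ensemble is NP-hard – a rough-set-inspired formulation based on decision bireducts". *Proc. of IJCRS*, 2020.

[18] Sudan M.: "Decoding of Reed Solomon codes beyond the error-correction bound". *Journal of Complexity* **13**, 1997, 180–193.

[19] Tamon C., Xiang J.: "On the boosting pruning problem". *Proc. of ECML*, 2000.

[20] Wróblewski J.: "Ensembles of classifiers based on approximate reducts". *Fundamenta Informaticae* **47**, 2001, 351–360.

[21] Zhou Z.-H., Wu J., Tang W.: "Ensembling neural networks: many could be better than all". *Artificial Intelligence* **137**, 2002, 239–263.
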